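\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\uu}{\mathbf u}
\newcommand{\F}{\mathbb F}
\title{Doubly Exponential Imbalance in Strongly Playable Multi-Player RPS Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rock-Paper-Scissors game with $m$ players and $n$ objects is strongly playable if every Nash equilibrium uses every object. Maimon asked how imbalanced such a game can be. We fix $m\ge3$ and measure imbalance by the probability $\rho$ of the rarest object, in the equilibrium where that probability is largest. In Maimon's construction, $\rho$ decays only geometrically in $n$. For all sufficiently large $n$, we construct strongly playable games with $\log(1/\rho)\ge(m-1)^{n/2-O_m(1)}$. For odd $n$, these games have exactly one Nash equilibrium. We also show that every strongly playable game has $\log(1/\rho)\le n(m-1)^{n-1}\log(3n)$. This bound holds whenever all symmetric equilibria use every object, and in that larger class its base $m-1$ is optimal.
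\end{abstract}

\tableofcontents

\section{Introduction: Playability, Imbalance and Rare Objects}

In two recent papers, Maimon studied how unequal the objects of a Rock-Paper-Scissors game, $RPS$, can be while all of them are still played \cite{MaimonI,MaimonII}. The second paper proposes an $m$-player game on $2k+1$ objects that is maximally imbalanced in the limit $m\to\infty$. Its strong playability is obtained there for $m<50$, conditionally on a conjecture. We ask how far this construction can be improved when $m$ is fixed. For the probability of the rarest object, we show that a whole exponential can be gained for every $m\ge3$, and that a second one cannot.

\subsubsection*{Definitions and Conventions}

\begin{defi}[$(m,n)$-$RPS$ {\cite{MaimonII}}]
Each of $m$ players chooses one of $n$ objects. A fixed rule selects a winning object from the resulting multi-set. If $m'$ players chose that object, each of them has \emph{share} $1/m'$, and the others have share $0$. A player's payoff is $m$ times their share, minus $1$.
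\end{defi}

We work with shares throughout. A player's \emph{context} is the multi-set of the $m-1$ opposing choices. Exponents in a multi-set denote multiplicities. Given mixed strategies $\xi_1,\dots,\xi_m$, we write $E_i(o)$ for the expected share of player $i$ on choosing $o$, and say that $i$ \emph{plays} $o$ if $\xi_i(o)>0$. A finite symmetric game has a symmetric equilibrium \cite{Nash}. In our games, such an equilibrium gives everyone expected share $1/m$.

We always assume $m\ge3$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $m$.

\subsection{Playability and the Rarest Object}

\begin{defi}[Forms of Playability]
Following \cite{MaimonII}, a game is \emph{$k$-strongly playable} if, in every Nash equilibrium, every object is played by at least $k$ players. It is \emph{strongly playable} if this holds for $k=1$. We call a game \emph{symmetrically playable} if all its symmetric equilibria are totally mixed.
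\end{defi}

Every strongly playable game is symmetrically playable.

\begin{defi}[Rarest Object Imbalance]
Let $\rho(G)$ be the maximum of $\min_{i,o}\xi_i(o)$ over the Nash equilibria of $G$. Let $\rho_s(G)\le\rho(G)$ be the same maximum over symmetric equilibria. Smaller values indicate greater imbalance.
\end{defi}

If one probability vector majorizes another, its smallest entry is no larger. These statistics are therefore Schur-distributional imbalances in the sense of \cite{MaimonII}, and, as there, a game is judged by its most balanced equilibrium. Our main result is the following construction.

\begin{thm}[Doubly exponentially rare objects]\label{main}
For every $m\ge3$ there is an odd number $N=N(m)$ with the following property. For every $n\ge N$, there is a strongly playable $(m,n)$-$RPS$ with an object whose probability, for every player in every Nash equilibrium, is at most
\[
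2^{-(m-1)^{\lfloor (n-N)/2\rfloor}}.
\]
If $n$ is odd, this game has exactly one Nash equilibrium, which is symmetric and totally mixed. In particular, it is then $m$-strongly playable.
\end{thm}

The theorem includes even $n$, for which no playable two-player game exists \cite{FisherRyan,MaimonI}. The next theorem limits any further improvement.

\begin{thm}[Lower bounds]\label{lower}
Let $m\ge3$ and $n\ge2$, and let $G$ be a symmetrically playable $(m,n)$-$RPS$.
\begin{enumerate}
\item We have $\rho(G)\ge\rho_s(G)\ge(3n)^{-n(m-1)^{n-1}}$.
\item In every symmetric equilibrium, the probability outside any set of $k$ objects, $1\le k<n$, is at least $\exp(-O(k^m(2m)^k))$.
\end{enumerate}
\end{thm}

\begin{thm}[The base $m-1$ is optimal for symmetric playability]\label{sharp}
For every $m\ge3$ and all sufficiently large $n$, there is a symmetrically playable $(m,n)$-$RPS$ with $\rho_s\le2^{-(m-1)^{n-O(1)}}$.
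\end{thm}

Let $\mu(m,n)$ be the least value of $\rho$ among strongly playable games, and let $\mu_s(m,n)$ be the least value of $\rho_s$ among symmetrically playable games. For fixed $m\ge3$ and large $n$, the three theorems give
\begin{gather*}
\tfrac n2\log(m-1)-O(1)\le\log\log\frac1{\mu(m,n)}\le n\log(m-1)+O(\log n),\\
\log\log\frac1{\mu_s(m,n)}=n\log(m-1)+O(\log n).
\end{gather*}
We do not close the factor of two in the first line. We also make no extremal claim for the variance, entropy or tie statistics of \cite{MaimonII}.

The reciprocal of the smallest positive probability in a strategy is known as its \emph{patience}. For two-player win-lose-draw matrix games, the worst case is $n^{\Theta(n)}$ \cite{HIPT}, so Theorem \ref{main} needs a third player. Doubly exponential behavior is known in general three-player games, which can simulate repeated squaring \cite{EY}, and in concurrent reachability games \cite{HKM}. We borrow the idea of repeated powering. The difficulty here is that an $RPS$ game is symmetric and zero-sum, has no adjustable payoffs, and must use every object even in its asymmetric equilibria.

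\subsection{Comparison with Multiplayer Blow-Ups}

The imbalanced $(m,2k+1)$-$RPS$ of \cite{MaimonII} has objects $R_1,P_1,\dots,R_k,P_k,S$. Let $D_j$ be the set of objects listed after $P_j$. The winner is found level by level, starting at $j=1$. If nobody chose from $D_j$, then $P_j$ wins if present, and otherwise $R_j$ wins. If somebody chose from $D_j$, then $R_j$ wins if present, and otherwise the players in $D_j$ continue to the next level. After the last level, $S$ wins. This game has a totally mixed symmetric equilibrium \cite[Section 4]{MaimonII}.

\begin{lem}[These blow-ups give only geometric decay]
There is $c=c(m)>0$ such that every totally mixed symmetric equilibrium of this game gives every object probability at least $c^k$.
\end{lem}

\begin{proof}
In a symmetric equilibrium, the probability that an object wins equals the probability with which each player chooses it. Fix $j$. Let $p,r,s$ be the probabilities of $P_j,R_j,D_j$, let $t=p+r+s$, and let $a$ be the total probability of $P_1,\dots,P_{j-1}$. Then
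\[
t=(a+t)^m-a^m,\quad p=(a+r+p)^m-(a+r)^m,\quad s=(a+p+s)^m-(a+p)^m.
\]
Divide $p,r,s$ by $t$. Let $\psi(\tau)$ be $(a+t\tau)^{m-1}-a^{m-1}$, scaled so that $\psi(1)=1$. Then $\psi$ is a convex combination of $\tau,\dots,\tau^{m-1}$ with the same mean on each of
\[
[0,1],\qquad[r,1-s],\qquad[p,1-r].
\]
Interpret the mean on a single point as the value there. The set of all such $(\psi,p,r,s)$ with $p,r,s\ge0$ and $p+r+s=1$ is compact.

As $\psi$ is strictly increasing, any of these intervals that contains $0$ or $1$ must be all of $[0,1]$. So if any of $p,r,s$ vanishes, then $r=0$, and then $p=s=0$, which is impossible. By compactness, all three are at least some $c(m)>0$. Multiplying over the levels proves the lemma.
\end{proof}

Thus, for fixed $m\ge3$ and large $k$, no such equilibrium majorizes the equilibrium of Theorem \ref{main} on $2k+1$ objects. The maximality that \cite{MaimonII} obtains as $m\to\infty$ does not extend to any fixed $m\ge3$.

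\section{A Symmetrically Playable $(m,n)$-$RPS$ Construction}

We begin with Theorem \ref{sharp}, whose proof shows where the powers come from. If all opponents choose $k$, then joining them gives share $1/m$, while an object that defeats them gives share $1$. That object has an advantage of order $x_k^{m-1}$, where $x_k$ is the probability of $k$. We balance this advantage against a term that is linear in the probability of the later objects.

\begin{defi}[Powering $(m,n)$-$RPS$]
The objects are $0,\dots,n-1$. The smallest object present wins, with two exceptions:
\begin{enumerate}
\item In $\{k^{m-1},l\}$ with $k<l$, the object $l$ wins.
\item In $\{0^{m-2},k,l\}$ with $2\le k<l$, the object $k$ wins.
\end{enumerate}
\end{defi}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $x$ be a symmetric equilibrium, and put $T_k=\sum_{l\ge k}x_l$ and $g=\sum_lx_l^{m-1}$. Object $k$ has share $1$ in each context $\{l^{m-1}\}$ with $l\ne k$. It can win in a non-constant context only if that context contains a larger object. Writing $h_k$ for the contribution of non-constant contexts, we get
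\begin{equation}\label{power}
E(k)=g-\left(1-\tfrac1m\right)x_k^{m-1}+h_k,\qquad0\le h_k\le(m-1)T_{k+1}.
\end{equation}
The largest played object has expected share less than $g$, and an unplayed object would have at least $g$. Hence $x$ is totally mixed and $g>1/m$. Since $h_{n-1}=0$,
\begin{equation}\label{hk}
h_k=\left(1-\tfrac1m\right)\left(x_k^{m-1}-x_{n-1}^{m-1}\right)\le x_k^{m-1}.
\end{equation}
In particular, $x_{n-1}$ is the smallest probability, so $x_{n-1}\le1/n$. For $k\ge2$, the rule also gives
\begin{equation}\label{hlower}
h_0\ge x_1^{m-2}T_2,\qquad h_1\ge x_k^{m-2}T_{k+1},\qquad h_k\ge x_0^{m-2}T_{k+1}.
\end{equation}

We next show that $x_0\gtrsim1$ for large $n$. By \eqref{power} and \eqref{hk}, if $x_k\ge c>0$ and $n\ge2/c$, then $T_{k+1}\ge c^{m-1}/(2m)$. Since $g>1/m$, some $x_k$ is at least $1/m$. If this $k$ is at least $2$, then \eqref{hk} and \eqref{hlower} give $x_1\gtrsim1$. In the same way, $x_1\gtrsim1$ gives $x_0\gtrsim1$. This covers every possible $k$.

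The last inequality in \eqref{hlower} now gives an integer $C=C(m)\ge1$ with $T_{k+1}\le Cx_k^{m-1}$ for $k\ge2$. Hence $CT_{k+1}\le(Cx_k)^{m-1}$. Some $k_0\in\{2,\dots,2C+1\}$ has $Cx_{k_0}\le1/2$. By induction, $T_k\le2^{-(m-1)^{k-k_0}}$ for $k>k_0$. Take $k=n-1$.
\end{proof}

This argument says nothing about asymmetric equilibria. There $x_k^{m-1}$ becomes a product over the opponents, which vanishes if even one of them avoids $k$. The next two sections force every player to take part at every scale.

\section{A Stability Theorem for a Random $(m,N)$-$RPS$}

We first build a game that forces all players close to the uniform strategy. It is a random rounding of a zero-sum polymatrix game. As in the theory of those games \cite{CCDP}, we use the zero-sum property by adding up the players' incentives to deviate.

Let $N\equiv3\pmod4$ be a large prime. For $a,b\in\F_N$, let $A(a,b)$ be the quadratic character of $a-b$. This is the matrix of the Paley tournament \cite{Paley}, and it satisfies
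\begin{equation}\label{paley}
A^\top=-A,\qquad A\one=0,\qquad A^\top A=NI-\one\one^\top.
\end{equation}
Put $\uu=\one/N$ and $\kappa=1/(m(m-1))$, and let $e_b$ denote the standard basis vectors.

\begin{defi}[Random Paley $(m,N)$-$RPS$]
The game $B$ has object set $\F_N$. Its rule is drawn once, independently for each multi-set $\{a_1,\dots,a_m\}$. We select the index $i$ with probability $\frac1m+\kappa\sum_jA(a_i,a_j)$ and declare $a_i$ the winner.
\end{defi}

These probabilities are nonnegative and sum to $1$. Write the first player's share in $B$ as
\[
\frac1m+\kappa\sum_{j=2}^mA(a_1,a_j)+Z(a_1,\dots,a_m).
\]
Then $|Z|\le1$. Each entry of $Z$ has mean zero, since an object of multiplicity $q$ has $q$ chances of selection and gives share $1/q$. We extend $Z$ to a multilinear form on $\mathbb R^N$.

\begin{lem}[The rounding error is small]\label{noise}
For large $N$, the rule of $B$ can be chosen so that $|Z(y_1,\dots,y_m)|\lesssim M\prod_j\|y_j\|_2$ in each of the following cases:
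\begin{enumerate}
\item[(a)] $M=\sqrt N$, and the $y_j$ are arbitrary.
\item[(b)] $M=\sqrt{\log N}$, and each $y_j$ is a multiple of $\one$, of some $e_b$, or of a column of $A$.
\item[(c)] $M=N^{0.4}$, and each $y_j$ lies in the span of $\one$ and at most $N^{0.7}$ columns of $A$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the standard net argument; see \cite[Chapter 4]{Vershynin}. For fixed unit vectors, $Z(y_1,\dots,y_m)$ is a sum of independent mean-zero terms, one per multi-set. Each term is bounded by the sum of $|y_1(a_1)\cdots y_m(a_m)|$ over the orderings of its multi-set. By Cauchy--Schwarz, the squares of these bounds sum to at most $m!$. Hoeffding's inequality gives
\[
\Pr\bigl(|Z(y_1,\dots,y_m)|>\lambda\bigr)\le2e^{-\lambda^2/(2\,m!)}.
\]
Consider a family of at most $e^s$ subspaces of dimension at most $s$, where $s\ge1$. Each of their unit spheres has a $\frac1{2m}$-net of size at most $(4m+1)^s$. By multilinearity, the maximum of $|Z|$ on a product of $m$ such spheres is at most twice its maximum on their nets. By a union bound, with probability at least $0.9$ all these maxima are $O(\sqrt s)$. Apply this with $s=N$, $s=\log(2N+1)$ and $s=N^{0.8}$.
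\end{proof}

Fix such a rule. The following theorem allows one object to violate the equilibrium condition slightly, because we will later replace that object.

\begin{thm}\label{stable}
Let $x_1,\dots,x_m$ be mixed strategies in $B$, and let $f_i(a)$ be the expected share of $a$ for player $i$. Suppose that $v_1,\dots,v_m\ge0$ sum to $1$ and that, for every $i$,
\[
f_i(a)\le v_i\quad(a\ne0),\qquad f_i(0)\le v_i+\sum_jx_j(0).
\]
If $N$ is large in terms of $m$, then $\|x_j-\uu\|_\infty\lesssim N^{-1.05}$ for every $j$.
\end{thm}

\begin{proof}
Put $D_i=\sum_{j\ne i}(x_j-\uu)$. Let $z_i$ be the vector obtained by inserting the strategies of the opponents of $i$ in the last $m-1$ slots of $Z$. Then $f_i=\frac1m\one+\kappa AD_i+z_i$. With $g_i=v_i\one-f_i$, equation \eqref{paley} gives
\begin{equation}\label{invert}
D_i=\frac{A(g_i+z_i)}{\kappa N},\qquad x_j-\uu=\frac1{m-1}\sum_iD_i-D_j.
\end{equation}
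Call $\uu$ and the vectors $Ae_b/N$ \emph{test vectors}. Each has Euclidean norm at most $N^{-1/2}$. Let $\zeta$ be the maximum of $|\langle\psi,z_i\rangle|$ over all $i$ and all test vectors $\psi$. Set
\[
\varepsilon=\frac1N\sum_i\|g_i\|_1,\qquad\delta=\max_j\|x_j-\uu\|_\infty,\qquad\theta=\frac1N+\varepsilon+\delta,
\]
and let $\sigma=\max_j\|x_j\|_2$. Note that $\sigma\le1$ and $\sigma^2\le\max_j\|x_j\|_\infty\le\theta$.

We have $\sum_i\langle\uu,g_i\rangle=-\sum_i\langle\uu,z_i\rangle$. The only entry of $g_i$ that can be negative is $g_i(0)\ge-m\sigma$. Therefore $\varepsilon\lesssim\zeta+\sigma/N$. By \eqref{invert}, $\delta\lesssim\varepsilon+\zeta$, and so
\begin{equation}\label{boot}
\varepsilon+\delta\lesssim\zeta+\sigma/N.
\end{equation}
Each $x_j$ is a convex combination of the $e_b$, so Lemma \ref{noise}(b) gives $\zeta\lesssim\sqrt{(\log N)/N}$. Hence $\theta\le N^{-0.4}$ for large $N$.

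We now improve the bound on $\zeta$. Write $g_i=g_i'+g_i''$, where $g_i'$ keeps the entries of absolute value above $N^{-0.1}$. Together, the $g_i'$ have at most $N^{1.1}\varepsilon\le N^{0.7}$ nonzero entries. Also, using Lemma \ref{noise}(a) for the second bound,
\[
\|g_i''\|_2^2\le N^{0.9}\theta,\qquad\|z_i\|_2\lesssim\sqrt N\sigma^{m-1}\le\sqrt N\theta.
\]
The operator norm of $A$ is $\sqrt N$. Thus \eqref{invert} gives $x_j=x_j'+x_j''$, where $x_j'$ lies in a subspace as in Lemma \ref{noise}(c), and
\[
\|x_j''\|_2\lesssim N^{-0.05}\theta^{1/2}+\theta\lesssim N^{-0.05}\theta^{1/2},\qquad\|x_j'\|_2\lesssim\theta^{1/2}.
\]
Expand $\langle\psi,z_i\rangle$ using this decomposition. Apply part (c) to the term containing no $x_j''$, and part (a) to every other term. This gives
\[
\zeta\lesssim(N^{-0.1}+N^{-0.05})\,\theta^{(m-1)/2}\lesssim N^{-0.05}\theta.
\]
Since $\sigma/N\le\theta^{3/2}\le N^{-0.2}\theta$, inequality \eqref{boot} becomes $\varepsilon+\delta\lesssim N^{-0.05}(1/N+\varepsilon+\delta)$. The theorem follows.
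\end{proof}

\section{The Nested $(m,n)$-$RPS$ is Strongly Playable}

We replace the object $0$ of $B$ by a nested sequence of three-object games. The nesting follows the blow-ups of \cite{MaimonII}, with two changes. We nest at rock, and we remove most ways of winning, so that the advantage of scissors over paper is of order $m-1$ in the probability of paper.

Let $n\ge N$ and $K=\lfloor(n-N)/2\rfloor$. Put $\Lambda_{K+1}=\{R\}$ if $n$ is odd and $\Lambda_{K+1}=\{R,R'\}$ if $n$ is even. For $1\le k\le K$, put
\[
\Lambda_k=\{P_k,S_k\}\cup\Lambda_{k+1}.
\]
We say that $P_k$ \emph{beats} every object of $\Lambda_{k+1}$, and that every object of $\Lambda_{k+1}$ \emph{beats} $S_k$. There are no other such relations. The elements of $\F_N\setminus\{0\}$ are called \emph{ordinary}, and we fix an order on them.

\begin{defi}[Nested $(m,n)$-$RPS$]
The objects are the ordinary objects and those of $\Lambda_1$. Given a multi-set $c$, replace its members from $\Lambda_1$ by $0$ and apply the rule of $B$. If an ordinary object wins there, it wins $c$. Otherwise, let $q$ count the members of $c$ in $\Lambda_1$, with multiplicity.
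\begin{enumerate}
\item If $q=1$, that member wins.
\item If $q=2$ and one of the two beats the other, it wins.
\item In all other cases with $q<m$, the first ordinary object in $c$ wins.
\item If $q=m$, let $k$ be the largest index with $c\subseteq\Lambda_k$. For $k\le K$, the object $S_k$ wins if $c=\{P_k^{m-1},S_k\}$ or $P_k\notin c$, and otherwise $P_k$ wins. For $k=K+1$, the least frequent object present wins, with a tie going to $R$.
\end{enumerate}
\end{defi}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a Nash equilibrium $\xi_1,\dots,\xi_m$, with expected shares $v_i$. We take $N$ large in terms of $m$. All estimates, including the terms $o(1)$ as $N\to\infty$, are uniform in $K$ and in the equilibrium.

Let $x_i$ be the strategy in $B$ obtained from $\xi_i$ by merging $\Lambda_1$ into $0$, and let $f_i$ be as in Theorem \ref{stable}. An ordinary object never has a smaller share than in $B$. An object of $\Lambda_1$ has the share of $0$ whenever no opponent chooses from $\Lambda_1$. Theorem \ref{stable} therefore applies, and
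\begin{equation}\label{uniform}
x_i(a)=(1+o(1))/N\qquad\text{for all }i\text{ and all }a\in\F_N.
\end{equation}

For $i\ne j$, let $c_{ij}$ be the probability that the other $m-2$ players choose ordinary objects which, together with two copies of $0$, form a multi-set won by $0$ in $B$. By \eqref{uniform} and Lemma \ref{noise}(b),
\[
c_{ij}=2\left(\tfrac1m+Z(e_0,e_0,\uu,\dots,\uu)\right)+o(1)=\gamma+o(1),\qquad\gamma=\tfrac2m.
\]
For $y\in\mathbb R^m$, write $L_i(y)=\sum_{j\ne i}c_{ij}y_j$.

For $o\in\Lambda_k$, let $\Phi_k^i(o)$ be the contribution to $E_i(o)$ from two kinds of contexts:
\begin{itemize}
\item one object of $\Lambda_k$ and $m-2$ ordinary objects;
\item $m-1$ objects of $\Lambda_k$.
\end{itemize}
Every other context gives the same share to all objects of $\Lambda_k$. If it has at most one member in $\Lambda_1$, this follows from rules 1--3 and the definition of beating. If it has more, all objects of $\Lambda_k$ lose. Hence any object of $\Lambda_k$ that $i$ plays attains
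\[
w_k^i=\max_{o\in\Lambda_k}\Phi_k^i(o).
\]

Put $t_k^i=\xi_i(\Lambda_k)$ and $t_k=\max_it_k^i\le2/N$. At a given level $k\le K$, let $p_i,s_i,r_i$ be the probabilities that $i$ assigns to $P_k,S_k,\Lambda_{k+1}$, and let $b=t_k^{m-1}$. The rules give
\begin{equation}\label{level}
\Phi_k^i(P_k)=L_i(r)+\alpha_i,\qquad\Phi_k^i(S_k)=\beta_i,\qquad\max_{o\in\Lambda_{k+1}}\Phi_k^i(o)=L_i(s)+w_{k+1}^i.
\end{equation}
Here $\alpha_i,\beta_i\in[0,b]$ are the contributions of the contexts contained in $\Lambda_k$. The context $\{P_k^{m-1}\}$ contributes $\frac1m\prod_{j\ne i}p_j$ to $\alpha_i$ and $\prod_{j\ne i}p_j$ to $\beta_i$.

We first show that almost all the probability of a level goes to paper.

\begin{lem}[Paper takes almost all of a level]\label{crude}
Suppose that $k\le K$ and $t_k^i\ge t_k/2>0$ for all $i$. Then somebody plays $S_k$, everybody plays $P_k$, and $r_i,s_i,w_k^i\lesssim b$ for all $i$.
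\end{lem}

\begin{proof}
We always have $w_{k+1}^i\le L_i(r)+\prod_{j\ne i}r_j$. If no opponent of $i$ plays $S_k$, then $P_k$ wins in every context in $\Lambda_k$ that $i$ can face, and it wins alone in those contained in $\Lambda_{k+1}$. In that case,
\begin{equation}\label{dominate}
\Phi_k^i(P_k)-\max_{o\in\Lambda_{k+1}}\Phi_k^i(o)\ge\frac1m\Bigl(\prod_{j\ne i}t_k^j-\prod_{j\ne i}r_j\Bigr).
\end{equation}
The right side is positive if an opponent plays $P_k$.

Suppose that nobody plays $S_k$. If somebody plays $P_k$, then \eqref{dominate} gives $r_i=0$ for all the others. They then play $P_k$, so $r_i=0$ for everyone. But now $S_k$ is strictly better than $P_k$, a contradiction. If nobody plays $P_k$, then every object of $\Lambda_{k+1}$ that $i$ plays must attain $\Phi_k^i(P_k)=L_i(r)+\prod_{j\ne i}r_j$. This requires $i$ to win alone whenever all players choose from $\Lambda_{k+1}$. That event has positive probability, so this cannot hold for every $i$.

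Hence some player $j$ plays $S_k$, and $w_k^j=\beta_j\le b$. By \eqref{level}, $L_j(r)$ and $L_j(s)$ are at most $b$. Thus $r_l,s_l\lesssim b$ for every $l\ne j$, and these players play $P_k$ because $b=o(t_k)$.

If a second player plays $S_k$, the same bounds follow for $j$. Otherwise, \eqref{dominate} gives $r_j=0$. For any $l\ne j$, the optimality of $P_k$ then gives
\[
c_{lj}s_j\le L_l(s)\le L_l(r)+\alpha_l\lesssim b.
\]
In both cases $j$ also plays $P_k$. Finally, $w_k^i=L_i(r)+\alpha_i\lesssim b$ for all $i$.
\end{proof}

Call level $k$ \emph{even-handed} if $t_k^i\ge(1-\eta)t_k>0$ for all $i$. The constant $\eta=\eta(m)\in(0,1/2)$ is fixed in the next lemma, before $N$ is chosen.

\begin{lem}[Everybody plays all parts of an even-handed level]\label{fine}
Let $\eta$ be small enough and $N$ large enough. If level $k\le K$ is even-handed, then $p_i,s_i>0$ and $b/3\le r_i\le2b/3$ for all $i$. Consequently,
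\begin{equation}\label{equal}
w_k^i=\beta_i=L_i(r)+\alpha_i=L_i(s)+w_{k+1}^i.
\end{equation}
\end{lem}

\begin{proof}
Write $\approx$ and $\preceq$ for equality and inequality up to $O((\eta+o(1))b)$, with implied constants independent of $\eta$. By Lemma \ref{crude}, $\alpha_i\approx b/m$ and $\beta_i\approx b$.

We first find a single vector $y$, with $0\le y_l\le r_l$, such that $w_{k+1}^i\approx L_i(y)$ for all $i$. For $o\in\Lambda_{k+1}$, let $y_l^o$ be the probability that $l$ chooses an object of $\Lambda_{k+1}$ that $o$ beats. Since $r_l\lesssim b$,
\[
\Phi_{k+1}^i(o)=L_i(y^o)+O(b^2).
\]
There are three cases:
\begin{enumerate}
\item If $k=K$, all $y^o$ vanish, and we take $y=0$.
\item If $k<K$ and nobody plays $S_{k+1}$, then $y^{P_{k+1}}\ge y^o$ coordinatewise for all $o$. We take $y=y^{P_{k+1}}$.
\item If some player $h$ plays $S_{k+1}$, then $w_{k+1}^h=O(b^2)$. Hence $y_l^o=O(b^2)$ for all $o$ and all $l\ne h$. We take the vector $y^o$ with the largest $h$th coordinate.
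\end{enumerate}

Put $q_l=s_l+y_l-r_l$. Everybody plays $P_k$, so comparing it with the other options in \eqref{level} gives, for every $i$,
\begin{align}
\left(1-\tfrac1m\right)b&\preceq\gamma\sum_{l\ne i}r_l,&&\text{with $\approx$ if }s_i>0,\label{scissors}\\
\gamma\sum_{l\ne i}q_l&\preceq\frac bm,&&\text{with $\approx$ if }r_i>0.\label{rock}
\end{align}
Let $j$ play $S_k$. Comparing \eqref{scissors} for $i$ and $j$ gives $r_i\preceq r_j$ for all $i$. Averaging over $i\ne j$ gives $b/m\preceq\gamma r_j$, so $r_j>0$ when $\eta$ is small and $N$ is large. Thus \eqref{rock} holds with $\approx$ for $j$, and $q_j\preceq q_i$ for all $i$.

Suppose that some player $i$ does not play $S_k$. Every such player has $q_i=y_i-r_i\le0$. By the previous paragraph, every player $j$ who does play $S_k$ then has $q_j\preceq0$. So $q_l\preceq0$ for all $l$. This contradicts $\gamma\sum_{l\ne j}q_l\approx b/m$.

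Therefore everybody plays $S_k$. Now \eqref{scissors} holds with $\approx$ for all $i$, which gives $r_i\approx b/(m\gamma)=b/2$. All three options in \eqref{level} are played by everybody, and \eqref{equal} follows.
\end{proof}

Lemma \ref{fine} cannot simply be iterated, since the relative differences between players may grow from one level to the next. We rule this out by comparing absolute differences across the whole game.

\begin{lem}[The players agree]\label{agree}
Every level $k\le K$ is even-handed. If $n$ is odd, all players use the same strategy.
\end{lem}

\begin{proof}
Level $1$ is even-handed by \eqref{uniform}. We treat two cases together:
\begin{enumerate}
\item[(A)] There is a first level $\ell\le K$ that is not even-handed. Choose players $i,j$ with $t_\ell^i-t_\ell^j>\eta t_\ell$.
\item[(B)] There is no such level, and $n$ is odd. Put $\ell=K+1$ and choose any $i\ne j$.
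\end{enumerate}
We will show that $\xi_i=\xi_j$, which excludes (A) and proves the assertion in (B).

Let $\Delta$ denote the value of a quantity for $i$ minus its value for $j$. Put
\[
d=x_i-x_j,\qquad X=\sum_{o\in\Lambda_1}|\Delta\xi(o)|.
\]
The two players have $m-2$ common opponents. At each level $k<\ell$, this gives $|\Delta\alpha|,|\Delta\beta|\le t_k^{m-2}X\le t_kX$. We claim that also
\begin{equation}\label{deltaw}
|\Delta w_{k+1}|\lesssim t_kX.
\end{equation}
If $k+1<\ell$, this follows from \eqref{equal} at level $k+1$. If $k+1=\ell$ in case (B), it follows from $w_\ell^i=\frac1m\prod_{l\ne i}t_\ell^l$. If $k+1=\ell$ in case (A), Lemma \ref{fine} shows that Lemma \ref{crude} applies at level $\ell$. Since $t_\ell\le X/\eta$, we then have $|\Delta w_\ell|\lesssim t_\ell^{m-1}\lesssim t_kX$.

Next,
\[
\Delta L(y)=-c_{ij}\Delta y+\sum_{l\ne i,j}(c_{il}-c_{jl})y_l,\qquad|c_{il}-c_{jl}|\le\|d\|_1.
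\]
Taking differences in \eqref{equal} therefore gives, at each level $k<\ell$,
\begin{equation}\label{contract}
|\Delta r|+|\Delta s|\lesssim t_k(X+\|d\|_1).
\end{equation}
At that level, $\Delta p=\Delta t_k-\Delta r-\Delta s$ and $\Delta t_{k+1}=\Delta r$. Also $\Delta t_1=d(0)$. The objects of $\Lambda_\ell$ contribute $O(|\Delta t_\ell|)$ to $X$: at most $2t_\ell$ in case (A), and exactly $|\Delta t_\ell|$ in case (B). Lemma \ref{fine} gives $\sum_{k<\ell}t_k\lesssim1/N$. Summing \eqref{contract}, we obtain $X\lesssim|d(0)|+(X+\|d\|_1)/N$. For large $N$, it follows that
\begin{equation}\label{Xbound}
X\lesssim\|d\|_2,\qquad\|\Delta\xi\|_1\le\|d\|_1+X\lesssim\sqrt N\|d\|_2.
\end{equation}

We now return to $B$. Put $g_i=v_i\one-f_i$. By \eqref{uniform}, player $i$ plays every ordinary object and some object of $\Lambda_1$. Hence
\[
g_i(a)=E_i(a)-f_i(a)\quad(a\ne0),\qquad g_i(0)=\max_{o\in\Lambda_1}\bigl(E_i(o)-f_i(0)\bigr).
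\]
The share of an ordinary object differs from its share in $B$ only if at least two opponents choose from $\Lambda_1$. One of them must be a common opponent of $i$ and $j$, so $|\Delta g(a)|\lesssim\|\Delta\xi\|_1/N$ for $a\ne0$. For an object of $\Lambda_1$, a difference requires at least one such opponent. Thus $|\Delta g(0)|\lesssim X+\|\Delta\xi\|_1/N$. By \eqref{Xbound}, $\|\Delta g\|_2\lesssim\|d\|_2$.

On the other hand,
\[
\Delta g=(\Delta v)\one+\kappa Ad+Z\bigl(\,\cdot\,,d,(x_l)_{l\ne i,j}\bigr).
\]
By Lemma \ref{noise}(a) and \eqref{uniform}, the last vector has norm $O(N^{1/2-(m-2)/2}\|d\|_2)=O(\|d\|_2)$. Both $d$ and $Ad$ are orthogonal to $\one$. Projecting onto $\one^\perp$ and using \eqref{paley}, we get
\[
\sqrt N\|d\|_2=\|Ad\|_2\lesssim\|d\|_2.
\]
For large $N$ this forces $d=0$, and then $\Delta\xi=0$ by \eqref{Xbound}.
\end{proof}

We can now finish the proof of the theorem. By \eqref{uniform} and Lemmas \ref{fine} and \ref{agree}, every player plays all ordinary objects, all $P_k$ and $S_k$, and some object of $\Lambda_{K+1}$. If $n$ is even and nobody played one of $R,R'$, then rule 4 would make it strictly better than the other. So the game is strongly playable. Since $t_1\le1/2$ and $t_{k+1}\le t_k^{m-1}$,
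\[
\xi_i(R)\le t_{K+1}\le2^{-(m-1)^K}.
\]

It remains to prove uniqueness for odd $n$. All equilibria are then symmetric and totally mixed, and they satisfy \eqref{equal} at every level. Given two of them, repeat case (B) of Lemma \ref{agree}, with $\Delta$ denoting the difference between the equilibria and with $t_k$ the larger of its two values. Replace the opponents' strategies one at a time. Each multilinear difference becomes a sum of at most $m-1$ terms of the kind already estimated. The two leading terms become
\[
\Delta L(y)=(m-1)c_{12}\Delta y+O(t_k\|d\|_1)\quad(y=r,s),\qquad\Delta f=(m-1)\kappa Ad+z,
\]
where $c_{12}$ is taken in the first equilibrium and $\|z\|_2\lesssim\|d\|_2$. Thus \eqref{deltaw}, \eqref{contract}, \eqref{Xbound} and the bound on $\|\Delta g\|_2$ hold as before. We again obtain $\sqrt N\|d\|_2\lesssim\|d\|_2$, so the two equilibria coincide.
\end{proof}

\section{Rarity is at Most Doubly Exponential}

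We finish with Theorem \ref{lower}, using two published estimates.

The resultant of $n$ homogeneous polynomials $F_1,\dots,F_n$ in $n$ variables, of degrees $d_1,\dots,d_n$, is an integer polynomial in their coefficients. It vanishes exactly when they have a common nonzero complex root. It is homogeneous of degree $D_i=\prod_{j\ne i}d_j$ in the coefficients of $F_i$. Sombra \cite[Lemma 1.3]{Sombra} proved that
\begin{equation}\label{sombra}
|\operatorname{Res}(F_1,\dots,F_n)|\le\prod_i\|F_i\|_1^{D_i},
\end{equation}
where $\|F\|_1$ is the sum of the absolute values of the coefficients of $F$.

Next, take a compact connected subset of $\mathbb R^\nu$, $\nu\ge2$, defined by $M$ polynomial equations and weak inequalities, and minimize a further polynomial on it. Suppose that all these polynomials have degree at most an even number $D$ and integer coefficients of absolute value at most $H$. Jeronimo, Perrucci and Tsigaridas \cite[Theorem 1]{JPT} proved that a nonzero minimum has absolute value at least
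\begin{equation}\label{jpt}
\left(2^{4-\nu/2}\max\{H,2\nu+2M\}D^\nu\right)^{-\nu2^\nu D^\nu}.
\end{equation}

The factor $2^\nu$ in this exponent would lose the base $m-1$. For the first part of the theorem we therefore use a perturbed resultant, in the manner of Canny \cite{Canny}, with a perturbation that is itself a symmetric game.

\begin{proof}[Proof of Theorem \ref{lower}]
Label the objects $1,\dots,n$ and put $d=m-1$. Let $U_o(x)$ be $m$ times the expected share of $o$ when all opponents use $x$, written as a homogeneous polynomial of degree $d$. The coefficient belonging to a context is either $0$ or the number of orderings of that context with $o$ added. So it is an integer of size at most $m!$. Also $\|U_o\|_1\le mn^d$. A probability vector $x$ is a symmetric equilibrium exactly when $U_o(x)\le1$ for all $o$.

For the first part, charge every player $\varepsilon>0$ whenever all players choose the same object. This symmetric game has a symmetric equilibrium $x^\varepsilon$. Along some sequence $\varepsilon\to0$, these converge to a symmetric equilibrium $x^*$ of $G$. By hypothesis $x^*$ is totally mixed. Hence $x^\varepsilon$ is eventually totally mixed, and is then a common root of
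\[
F_o=U_o-U_n-\varepsilon(x_o^d-x_n^d),\qquad1\le o<n.
\]
Fix an object $k$ and define
\[
Q(\varepsilon,T)=\operatorname{Res}\Bigl(F_1,\dots,F_{n-1},\;T\sum_ox_o-x_k\Bigr)\in\mathbb Z[\varepsilon,T].
\]
Up to sign, the coefficient of $\varepsilon^{(n-1)d^{n-2}}$ in $Q(\varepsilon,0)$ is the resultant of the polynomials $x_o^d-x_n^d$ and $x_k$. These have no common nonzero root, so $Q\ne0$.

Divide $Q$ by the largest possible power of $\varepsilon$, and then set $\varepsilon=0$. This gives a nonzero polynomial $Q_0\in\mathbb Z[T]$. Since $Q(\varepsilon,x_k^\varepsilon)=0$ along our sequence, $Q_0(x_k^*)=0$.

For complex $\varepsilon,T$ of modulus $1$, we have $\|F_o\|_1\le2mn^d+2\le(3n)^d$, and the linear form has norm at most $n+1$. By \eqref{sombra} and Cauchy's integral formula, all coefficients of $Q$, and hence of $Q_0$, have absolute value at most
\[
H_0=(3n)^{(n-1)d^{n-1}}(n+1)^{d^{n-1}}.
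\]
A nonzero root of such an integer polynomial has modulus at least $1/(H_0+1)$. Therefore $x_k^*\ge(3n)^{-nd^{n-1}}$. This holds for every $k$, which proves the first part.

For the second part, let $Y$ be a set of $k<n$ objects. Consider the pairs $(y,\lambda)$ in which $y$ is a probability vector on $Y$ and
\[
U_o(y)-1\le\lambda\le m\qquad\text{for all objects }o.
\]
They form a compact connected subset of $\mathbb R^{k+1}$. The minimum $\lambda^*$ of $\lambda$ is positive, since no symmetric equilibrium is supported on $Y$.

For $o\notin Y$, the restriction of $U_o$ is determined by the set of contexts in $Y$ against which $o$ wins. So at most $2^{k^{m-1}}+2k+2$ distinct constraints occur, whatever the value of $n$. Apply \eqref{jpt} with $\nu=k+1$, $H=m!$ and the even number $D\in\{m-1,m\}$. We obtain $\lambda^*\ge\exp(-O(k^m(2m)^k))$.

Finally, let a symmetric equilibrium $x$ have probability $\tau$ outside $Y$. We may assume $\tau<1$. Let $y$ be $x$ conditioned on $Y$. These strategies are at total variation distance $\tau$, so
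\[
U_o(y)\le U_o(x)+m(m-1)\tau\le1+m(m-1)\tau
\]
for every $o$. Hence $\tau\ge\lambda^*/(m(m-1))$, as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CCDP} Y. Cai, O. Candogan, C. Daskalakis and C. Papadimitriou, \emph{Zero-sum polymatrix games: a generalization of minmax}, Math. Oper. Res. \textbf{41} (2016).
\bibitem{Canny} J. Canny, \emph{Generalised characteristic polynomials}, J. Symbolic Comput. \textbf{9} (1990).
\bibitem{EY} K. Etessami and M. Yannakakis, \emph{On the complexity of Nash equilibria and other fixed points}, SIAM J. Comput. \textbf{39} (2010).
\bibitem{FisherRyan} D. C. Fisher and J. Ryan, \emph{Optimal strategies for a generalized ``scissors, paper, and stone'' game}, Amer. Math. Monthly \textbf{99} (1992).
\bibitem{HIPT} K. A. Hansen, R. Ibsen-Jensen, V. V. Podolskii and E. Tsigaridas, \emph{Patience of matrix games}, Discrete Appl. Math. \textbf{161} (2013); arXiv:1206.1751.
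\bibitem{HKM} K. A. Hansen, M. Kouck\'y and P. B. Miltersen, \emph{Winning concurrent reachability games requires doubly-exponential patience}, Proc. LICS, 2009.
\bibitem{JPT} G. Jeronimo, D. Perrucci and E. Tsigaridas, \emph{On the minimum of a polynomial function on a basic closed semialgebraic set and applications}, SIAM J. Optim. \textbf{23} (2013); arXiv:1112.0544.
\bibitem{MaimonI} I. Maimon, \emph{Different forms of imbalance in strongly playable discrete games I: Two-player RPS games}, arXiv:2511.00374 (2025).
\bibitem{MaimonII} I. Maimon, \emph{Different forms of imbalance in strongly playable discrete games II: Multi-player RPS games}, arXiv:2511.13736 (2025).
\bibitem{Nash} J. Nash, \emph{Non-cooperative games}, Ann. of Math. \textbf{54} (1951).
\bibitem{Paley} R. E. A. C. Paley, \emph{On orthogonal matrices}, J. Math. and Phys. \textbf{12} (1933).
\bibitem{Sombra} M. Sombra, \emph{The height of the mixed sparse resultant}, Amer. J. Math. \textbf{126} (2004); arXiv:math/0211449.
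\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
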